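# Can weak temporal variation stabilize a large complex system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomly fluctuating interactions can keep a large system stable beyond May's bound, by a margin that vanishes when the fluctuations are slow. We determine what weak variation can achieve when it is designed for the system and may act on any pair of components. We consider bounded real Jacobians whose rightmost eigenvalues have real parts filling an isolated interval, with bounded resolvent on either side. Taking the dimension large first, we prove that the best growth rate under weak modulation is the center of mass of this band, rather than its edge. It is approached by periodic antisymmetric modulations, with period and prefactor bounded independently of the dimension. Hence May's model, with independent or reciprocally correlated entries of finite fourth moment, is stabilized at every complexity by an arbitrarily slow rotation that leaves its spectrum unchanged. For Gaussian entries above the static threshold we also prove that every modulation of small amplitude $\epsilon$ lets some perturbation grow by a factor $e^{c/\epsilon}$. In the symmetric case the factor is $e^{c/\epsilon^2}$, and this order is attained.

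## I. Introduction

May showed that a large system with fixed random interactions loses stability when its complexity $R$ exceeds one [1]. Structural features move this threshold, but the criterion remains the position of the rightmost eigenvalue [2]. For time-dependent interactions the instantaneous eigenvalues no longer decide stability. Such systems have been studied with temporally uncorrelated interactions [3,4], and with periodic forcing drawn independently of the baseline interactions [5].

Ferraro, Grilletta, Maritan, Suweis and Azaele treated Ornstein–Uhlenbeck interactions by dynamical mean-field theory [6]. For correlation time $\tau$, their critical complexity is the first positive root of $J'_{2\tau}(2\tau R)=0$. It exceeds May's value and returns to it as $\tau\to\infty$. They closed by suggesting that variation following a functional pattern might stabilize far more efficiently than random variation. This raises the question of which complexity-stability bound, if any, holds for all patterns of variation.

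Two classical lines of work bear on this question. Sufficiently strong vibration, noise or rotation can stabilize a linear system of negative trace [7–9], whereas a fixed unstable matrix stays unstable under sufficiently weak modulation [10]. The second line is closest to ours. It runs from Millionshchikov's rotation method [11] to the theorems of Bochi–Viana [12] and Bochi–Bonatti [13], and shows that small perturbations can average Lyapunov exponents that no dominated splitting separates. The dimension is fixed in those results, and their constants depend on it. For a complex system this dependence matters: if transients grow with the number of components, negative exponents do not give the bounded fluctuations that define stability in Ref. [6].

In this work we prove an averaging theorem whose constants do not depend on the dimension. It yields the optimal growth rate under weak modulation for systems with a leading spectral band, as defined below. In May's model, complexity then places no limit on asymptotic stability. For Gaussian interactions we prove that it forces a large transient amplification instead, whatever the pattern of weak variation.

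## II. Setup

Let $M=M_N$ be real $N\times N$ matrices with $\|M_N\|\le L$. Here $\|\cdot\|$ is the operator norm and $|\cdot|$ the Euclidean norm. We study

$$\dot x(t)=[M+B(t)]\,x(t)+h(t).\tag{1}$$

A *modulation* $B(t)$ is a measurable real matrix function that does not depend on the state $x$. Its *amplitude* is $\sup_t\|B(t)\|$. We write $U_B(t,s)$ for the propagator of Eq. (1) with $h=0$.

Antisymmetric modulations are denoted by $K(t)$. They leave the self-regulation $M_{ii}$ and the symmetric part of $M$ unchanged. They are also equivalent to slow rotations. Indeed, if $\dot O=KO$ and $O(0)=I$, then $O(t)$ is orthogonal, and for $h=0$ the vector $y=O^Tx$ obeys

$$\dot y=\widetilde M(t)y,\qquad \widetilde M=O^TMO,\qquad \|d\widetilde M/dt\|\le 2L\|K(t)\|.\tag{2}$$

The matrix $\widetilde M(t)$ has the spectrum of $M$ at every instant, and $|y|=|x|$.

We say that $(M_N)$ has a *leading band* $[a,b]$ if the following hold for some $a_0<a$.

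- **(H1)** For every $u\in[a_0,a)\cup(b,\infty)$, we have $\limsup_N\sup_{\operatorname{Re}z=u}\|(M_N-z)^{-1}\|<\infty$.
- **(H2)** For large $N$ there are eigenvalues with real part greater than $a_0$. The empirical probability distribution of their real parts converges weakly to a measure $\nu$ with support $[a,b]$.

The case $a=b$ is allowed and covers an isolated outlier. The *center* of the band is

$$\bar\lambda=\int u\,d\nu(u).$$

No randomness, symmetry or normality is assumed.

## III. Stability criterion

Without modulation the limiting growth rate is the edge $b$. Our main result is that optimal weak modulation replaces $b$ by $\bar\lambda$.

**Theorem 1.** *Let $(M_N)$ be bounded and have a leading band with center $\bar\lambda$.*

*(a) For all $\epsilon,\delta>0$ there is $C<\infty$ such that, for all large $N$, some periodic antisymmetric modulation $K$, with amplitude at most $\epsilon$ and period at most $C$, satisfies*

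$$\|U_K(t,s)\|\le C\,e^{(\bar\lambda+\delta)(t-s)}\qquad(t\ge s).\tag{3}$$

*(b) For every $\delta>0$ there are $\epsilon,c>0$ such that, for all large $N$, every modulation $B$ of amplitude at most $\epsilon$ satisfies*

$$\|U_B(t,0)\|\ge c\,e^{(\bar\lambda-\delta)t}\qquad(t\ge0).$$

Thus arbitrarily weak modulation stabilizes the large system if $\bar\lambda<0$, and cannot do so if $\bar\lambda>0$. The required system size depends on $\epsilon$, so there is no conflict with Ref. [10].

Uniformity in $N$ gives stability in the sense of Ref. [6]. Suppose that $\bar\lambda+\delta<0$ and $\langle h_i(t)^2\rangle\le\rho^2$. By Eq. (3) and Minkowski's inequality, the long-time response $x(t)=\int_{-\infty}^tU_K(t,s)h(s)\,ds$ satisfies

$$\frac1N\langle|x(t)|^2\rangle\le\frac{C^2\rho^2}{(\bar\lambda+\delta)^2}.$$

By Gronwall's inequality, stability also survives any error in $K$ of amplitude less than $|\bar\lambda+\delta|/C$. This tolerance does not shrink with $N$.

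The proof is in the Supplemental Material (SM). It divides the state space into a bounded number of layers, each of macroscopic dimension. Appendix B shows that weak modulation can rearrange these layers arbitrarily in bounded time, provided the finite-time growth rates have no gap. Appendix C derives that condition from (H1) and (H2).

## IV. Random models

We first consider May's model with reciprocal correlations,

$$M=-I+RA,\qquad A_{ij}=Y_{ij}/\sqrt N,\qquad R>0.\tag{4}$$

The pairs $(Y_{ij},Y_{ji})$, $i<j$, of a fixed infinite real array are independent and identically distributed. Their components have mean zero, variance one, correlation $\gamma\in(-1,1]$ and finite fourth moments. The diagonal entries are i.i.d., independent of the pairs, centered and of finite variance, and they may be zero. A fixed positive connectance is included through an atom at zero. The static growth rate is

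$$\alpha=(1+\gamma)R-1.$$

**Corollary 2.** *For the model (4), the following hold almost surely.*

*(a) Whatever the value of $R$, the conclusion of Theorem 1(a) holds with $\bar\lambda=-1$.*

*(b) If $\gamma>0$ and $2R\sqrt\gamma>1$, there is $\epsilon_0>0$ such that, for all large $N$, the matrix $M+B$ is unstable for every constant $B$ with $\|B\|\le\epsilon_0$.*

*Proof.* The eigenvalue distribution of $A$ converges almost surely to the uniform law on the ellipse with semiaxes $1+\gamma$ and $1-\gamma$ [14]. For $\gamma=1$ the limit is the semicircle law on $[-2,2]$. By Ref. [15, Lemma 3.3 and Theorem 2.10], almost surely $\limsup\|A\|\le4$, and at any fixed distance from the limiting support the resolvent is eventually bounded by a deterministic constant. So $[-2-\alpha,\alpha]$ is a leading band, and by symmetry its center is $-1$. This proves (a).

For $\gamma>0$, the holomorphic moments of the elliptic law are those of the semicircle law on $[-2\sqrt\gamma,2\sqrt\gamma]$. Therefore

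$$\frac1N\operatorname{tr}e^{tM}\to\frac1{2\pi}\int_{-2}^2e^{t(R\sqrt\gamma\,u-1)}\sqrt{4-u^2}\,du.$$

Under the hypothesis of (b), we can fix $t>0$ for which this limit exceeds 3. For small $\epsilon_0$,

$$\|e^{t(M+B)}-e^{tM}\|\le\epsilon_0te^{(L+\epsilon_0)t}\le1.$$

Then $e^{t(M+B)}$ has an eigenvalue of modulus greater than one. ∎

In the regime of part (b), time dependence is essential: no small static change stabilizes the system, while an arbitrarily small periodic one does. Other instabilities cannot be removed. For example, take $\gamma=1$ and add $\mu/N$ to every entry of $M$, with $\mu>R$. The outlier $-1+\mu+R^2/\mu$ [15, Theorem 2.4] is then a leading band by itself, and Theorem 1(b) applies to it.

Next we ask what stabilization costs. We measure the cost by the transient amplification [16],

$$\mathcal A(B)=\sup_{t\ge s\ge0}\|U_B(t,s)\|.$$

We take the Gaussian case of Eq. (4),

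$$A=\frac{\sqrt{1+\gamma}\,(\Gamma+\Gamma^T)+\sqrt{1-\gamma}\,(\Gamma-\Gamma^T)}{2\sqrt N},\tag{5}$$

where $\Gamma$ has independent standard normal entries.

**Theorem 3.** *Consider the Gaussian model (5) with $\alpha>0$, and let $0<\delta<1$. For every sufficiently small fixed $\epsilon>0$, the following hold almost surely for all large $N$.*

*(a) Every modulation $B$ of amplitude at most $\epsilon$ satisfies*

$$\log\mathcal A(B)\ge(1-\delta)\,\frac{[(1+\gamma)R-1]^2}{\epsilon^2+2\epsilon R\sqrt{1-\gamma^2}}.\tag{6}$$

*(b) If $\gamma=1$, some periodic modulation $B$ of amplitude at most $\epsilon$, not necessarily antisymmetric, makes the system exponentially stable with $\log\mathcal A(B)\le15\,\alpha^2/\epsilon^2$.*

The proofs are in Appendices D and E. Equation (6) is a complexity-stability bound that holds even when $B$ is chosen with full knowledge of $A$. For symmetric interactions it is sharp up to an absolute factor.

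## V. Discussion

Theorem 1 confirms, in a strong form, the suggestion of Ref. [6] about patterned variation. Slow Ornstein–Uhlenbeck variation barely moves May's threshold, while a suitable slow rotation removes it altogether. Among systems with a leading band, an instability survives all weak modulations only if a spectral gap isolates a band with nonnegative center, or if the whole spectrum forms such a band.

Complexity retains a role through Eq. (6). A weakly modulated Gaussian system above the static threshold can be asymptotically stable, but some perturbations must first grow enormously. Asymptotic stability alone is therefore a poor measure of the resilience of such a system.

Our results concern linear dynamics. The stabilizing modulation depends on the realization of $M$ and need not respect its zero entries. The constant in Theorem 1(a) comes from a compactness argument and is not explicit. For $|\gamma|<1$ we do not know whether the order $1/\epsilon$ in Eq. (6) is attained.

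---

# Supplemental Material

## Appendix A: Qualitative picture of the mechanism

A weak rotation can exchange two directions whose growth rates are close. If the rates fill an interval, repeated exchanges carry every direction through the whole band, and each direction then grows at the average rate. The descent from the edge is slow, which causes the large transient.

For non-normal matrices, eigenvectors are too ill-conditioned to make this picture uniform in $N$. The proof uses nested subspaces instead, and moves a positive fraction of all directions at each step.

## Appendix B: Averaging of growth rates in bounded time

Let $s_1\ge s_2\ge\cdots$ denote singular values. The finite-time growth rates of $M$ are

$$\lambda_k(T)=T^{-1}\log s_k(e^{TM}).$$

**Proposition 4.** *Given $L,\epsilon>0$ and $m\ge2$, there is $T_0$ with the following property. Let $M$ be a real matrix of size $n=md$ with $\|M\|\le L$. Suppose that, for some $T\ge T_0$,*

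$$\lambda_{(j-1)d+1}(T)-\lambda_{(j+1)d}(T)\le\epsilon\qquad(1\le j<m).\tag{B1}$$

*Then some periodic antisymmetric $K$ of amplitude at most $\epsilon$ satisfies*

$$\|U_K(t,s)\|\le C\exp\Big[\Big(\frac{\operatorname{tr}M}{n}+\frac{5L}{m}\Big)(t-s)\Big]\qquad(t\ge s).$$

*The period and $C$ depend only on $L$, $m$ and $T$.*

A *flag* $F$ is a chain $0=F_0\subset F_1\subset\cdots\subset F_m=\mathbb R^n$ with $\dim F_i=id$. Its $i$th *layer* is $F_i\cap F_{i-1}^\perp$. A linear map taking one flag to another is block upper triangular in their layers, and its diagonal blocks multiply under composition.

We write $F\sim_jF'$ if $F_i=F_i'$ for all $i\ne j$. We call $F'$ *reachable* from $F$ in time $t$ if $F'=U_K(t,0)F$ for an antisymmetric $K$ of amplitude at most $\epsilon$.

### 1. Reduction to antisymmetric modulations

Let $B$ be any modulation, and put $Y(t)=U_B(t,0)$. Let $B^-(t)$ be the strictly lower block triangular part of $B(t)$ in the layers of $Y(t)F$. Then

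$$K=B^--(B^-)^T\quad\text{satisfies}\quad U_K(t,0)F=Y(t)F.\tag{B2}$$

Indeed, $K-B$ maps each subspace of $Y(t)F$ into itself. The matrix $Z=Y^{-1}U_K$ solves $\dot Z=Y^{-1}(K-B)YZ$, so it preserves $F$. Each block subdiagonal of $B$ has norm at most $\|B\|$, whence $\|K\|\le2m\|B\|$.

### 2. Small rotations

The *size* of an orthogonal matrix is the largest angle by which it turns a vector. Size is subadditive under products. A matrix of size $\phi<\pi$ equals $e^X$, with $X$ antisymmetric and $\|X\|=\phi$. Set

$$\theta=\min\Big\{\frac12,\frac{\epsilon e^{-2L}}{6m}\Big\},\qquad\sigma=\sin\frac\theta2,\qquad T_0=\frac1\epsilon\log\frac1{\theta\sigma^3}.$$

For $0\le t\le1$, the paths $e^{tX}e^{tM}$ and $e^{tM}e^{tX}$ are the propagators of the modulations $X+e^{tX}Me^{-tX}-M$ and $e^{tM}Xe^{-tM}$. Both modulations have norm at most $e^{2L}\|X\|$. By Eq. (B2):

- **(R)** If $O$ has size at most $3\theta$, then $Oe^MF$ and $e^MOF$ are reachable from $F$ in unit time.

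Let $V$ and $S$ be subspaces of complementary dimensions in a Euclidean space. Write $\angle(V,S)$ for the least angle between their nonzero vectors, taken to be $\pi/2$ if either space is zero. For $0<\phi<\pi/2$ we have:

- **(G1)** Some $O$ of size at most $\phi$ satisfies $\angle(OV,S)\ge\phi$.
- **(G2)** If $V$ is the graph of a map $S^\perp\to S$ of norm at most $\phi$, then $V=OS^\perp$ for some $O$ of size at most $\phi$.

To prove these, take the singular value decomposition of the orthogonal projection $V\to S^\perp$. It gives $V$ an orthonormal basis $\cos\phi_i\,a_i+\sin\phi_i\,b_i$ with $0\le\phi_i\le\pi/2$. Here the $a_i$ form an orthonormal basis of $S^\perp$, and the $b_i$ with $\phi_i>0$ are orthonormal in $S$. Now rotate in the mutually orthogonal planes $(a_i,b_i)$. For (G1), replace $\phi_i$ by $\min(\phi_i,\pi/2-\phi)$. For (G2), note that $\phi_i\le\tan\phi_i\le\phi$.

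### 3. Moving one subspace

**Lemma 5.** *Assume (B1) with $T\ge T_0$. For every flag $F$ and $1\le j<m$, there is a flag $\Phi$ such that every $\Phi'\sim_j\Phi$ is reachable from $F$ in time $T+2$.*

*Proof.* Put $g=e^{TM}$, $s_k=s_k(g)$ and $p=(j-1)d$. Let $S_k$ be the span of the right singular vectors of $g$ with index greater than $k$. Apply (G1) twice, first with $\theta$ and then with $\theta/2$. This gives a flag $G=O_1e^MF$, with $O_1$ of size at most $3\theta/2$, such that

$$\angle(G_{j-1},S_p)\ge\theta/2,\qquad\angle(G_{j+1},S_{p+2d})\ge\theta/2.$$

*Diagonal blocks.* Let $g_{ii}$ be the diagonal blocks of $g$ as a map from $G$ to $gG$. Write a vector $x$ in the $j$th layer of $G$ as $f+y$, with $f\in G_{j-1}$ and $y\in S_p$. Then

$$|x|=\operatorname{dist}(y,G_{j-1})\ge\sigma|y|,\qquad|g_{jj}x|\le|gy|\le s_{p+1}|y|.$$

For $x\in G_{j+1}$ we also have

$$|gx|\ge s_{p+2d}\operatorname{dist}(x,S_{p+2d})\ge\sigma s_{p+2d}|x|.$$

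Since $g_{j+1,j+1}^{-1}$ is a diagonal block of $(g|_{G_{j+1}})^{-1}$, condition (B1) gives

$$\|g_{jj}\|\,\|g_{j+1,j+1}^{-1}\|\le\sigma^{-2}e^{\epsilon T}.\tag{B3}$$

*Reversing the order of two rates.* Let $\Pi(t)$ be the orthogonal projection onto the $j$th layer of $e^{tM}G$. Let $Y(t)$ be the propagator of $B=-2\epsilon\Pi$. The matrix $e^{-tM}Y$ solves a linear equation with generator $-2\epsilon e^{-tM}\Pi e^{tM}$. This generator is block upper triangular for $G$, and its only nonzero diagonal block is $-2\epsilon I$, in position $j$. Hence $Y(t)G=e^{tM}G$. The diagonal blocks of $Y(T)$ are those of $g$, except that $g_{jj}$ is multiplied by $e^{-2\epsilon T}$.

Let $V_1,V_2$ be layers $j,j+1$ of $G$, and let $W_1,W_2$ be those of $gG$. The inverse $Y(T)^{-1}$ induces a map $H:W_1\oplus W_2\to V_1\oplus V_2$. By Eq. (B3),

$$H=\begin{pmatrix}H_{11}&H_{12}\\0&H_{22}\end{pmatrix},\qquad\|H_{11}^{-1}\|\,\|H_{22}\|\le\sigma^{-2}e^{-\epsilon T}.\tag{B4}$$

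No bound on $H_{12}$ is needed. The first block row $H_1=(H_{11}\ H_{12})$ has a $d$-dimensional kernel and satisfies $H_1H_1^T\ge H_{11}H_{11}^T$. Therefore

$$|H_1y|\ge\operatorname{dist}(y,\ker H_1)/\|H_{11}^{-1}\|.\tag{B5}$$

*Hitting the target.* Define $\Phi=e^MgG$, and let $\Phi'\sim_j\Phi$. The $j$th subspace of $e^{-M}\Phi'$ is $gG_{j-1}\oplus W'$ for some $d$-dimensional $W'\subset W_1\oplus W_2$. By (G1), a rotation $O_2$ of $W_1\oplus W_2$, of size at most $\theta$, gives $\angle(O_2W',\ker H_1)\ge\theta$.

By Eqs. (B4) and (B5), the space $HO_2W'$ is the graph of a map $V_1\to V_2$ of norm at most $\sigma^{-3}e^{-\epsilon T}\le\theta$. By (G2), it equals $O_3V_1$ for a rotation $O_3$ of $V_1\oplus V_2$ of size at most $\theta$. Extend $O_2$ and $O_3$ by the identity, and follow the route

$$F\ \longrightarrow\ O_3O_1e^MF=O_3G\ \longrightarrow\ Y(T)O_3G=O_2e^{-M}\Phi'\ \longrightarrow\ \Phi'.$$

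The first and last legs take unit time each, by (R).

For the middle leg we use Eq. (B2). Since $Y(t)O_3G\sim_je^{tM}G$, the range of $\Pi(t)$ lies in the sum of layers $j$ and $j+1$ of the moving flag. So $B^-$ consists of one off-diagonal block. That block is also a block of $-2\epsilon(\Pi-I/2)$, which has norm $\epsilon$. Thus $\|K\|=\|B^-\|\le\epsilon$. ∎

### 4. Moving the whole flag

We now show that every flag is reachable from every other in time

$$T_1=\binom m2(T+2).$$

The idea that reachable sets are unions of classes of $\sim_j$ comes from the theory of semigroup actions on flag manifolds [17].

First, any flag $F^*$ can be changed into any flag $F'$ by a fixed sequence of $\binom m2$ relations $\sim_j$. For $k=1,\dots,m-1$, run through $j=m-1,m-2,\dots,k$. At each step replace the current $F_j^*$ by a $jd$-dimensional space lying between $F^*_{j-1}+F_k'$ and the current $F^*_{j+1}$. This is possible because $F^*_{j+1}$ already contains $F'_k$, and because both summands contain $F'_{k-1}$, so that their sum has dimension at most $jd$. After stage $k$ the first $k$ subspaces agree with those of $F'$.

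Second, we claim that for any sequence $(j_1,\dots,j_r)$ and any flag $F$ there is a flag $F^*$ with this property: the endpoint $F'$ of every chain $F^*\sim_{j_1}\cdots\sim_{j_r}F'$ is reachable from $F$ in time $r(T+2)$.

For $r=0$ take $F^*=F$. For $r\ge1$, let $\Phi$ be given by Lemma 5 for $F$ and $j_r$. Let $F^*$ be given by the induction hypothesis for $\Phi$ and $(j_1,\dots,j_{r-1})$. Suppose a chain ends with $F''\sim_{j_r}F'$. Then $F''=U\Phi$ for an admissible propagator $U$ of duration $(r-1)(T+2)$, and so $U^{-1}F'\sim_{j_r}\Phi$. We steer $F$ to $U^{-1}F'$ by Lemma 5, and then apply $U$. This proves the claim.

Applying the claim to the fixed sequence above shows that every flag is reachable in time $T_1$.

### 5. Averaging

Put $T_w=mT_1$ and $\mu=\operatorname{tr}M/n$. Divide the right singular vectors of $e^{T_wM}$ into $m$ consecutive groups of $d$. Let $\beta_i$ be the largest singular value in group $i$. Then $\beta_{i+1}\le s_{id}(e^{T_wM})$ and $\beta_1\le e^{2LT_w}s_{md}(e^{T_wM})$. Consequently

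$$\prod_{i=1}^m\beta_i\le e^{2LT_w}\big(\det e^{T_wM}\big)^{1/d}=e^{T_w(m\mu+2L)}.$$

Let $F^{(r)}$ be the flag whose $i$th layer is spanned by group $i+r$, modulo $m$. For $r=0,\dots,m-1$, start at $F^{(r)}$, wait for time $T_w$ with $K=0$, and then steer to $F^{(r+1)}$ in time $T_1$. Repeat this cycle with period $T_2=m(T_w+T_1)$.

The matrix $\mathcal U=U_K(T_2,0)$ preserves $F^{(0)}$. During the waiting intervals, each of its diagonal blocks passes once through each group. Antisymmetry gives $\|U_K(t,s)\|\le e^{L|t-s|}$. Using $|\mu|\le L$, we find that every diagonal block has norm at most

$$e^{mLT_1}\prod_i\beta_i\le\varrho:=e^{T_2(\mu+4L/m)}.$$

Split $\mathcal U$ into its block diagonal part and its strictly upper part, and expand $\mathcal U^k$. The upper part has norm at most $2e^{LT_2}$, and any product containing it $m$ times vanishes. Since $\varrho\ge e^{-LT_2}$,

$$\|\mathcal U^k\|\le\sum_{i<m}\binom ki\varrho^{k-i}(2e^{LT_2})^i\le C(L,m,T)\,(1+k)^m\varrho^k.$$

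The polynomial factor is absorbed by increasing the rate by $L/m$, and incomplete periods change only the constant. This proves Proposition 4. ∎

## Appendix C: Proof of Theorem 1

Let $P$ be the spectral projection of $M$ for the eigenvalues with real part greater than $a_0$. It is a real matrix. Let $E$ be its range and $n=\dim E$.

By (H1) and a Neumann series, the resolvent is eventually bounded uniformly for $\operatorname{Re}z$ in any compact subset of $[a_0,a)\cup(b,\infty)$. It is also bounded for $|z|\ge L+1$. Fix a small $\xi>0$. Integrating the resolvent around rectangles gives, for large $N$ and all $t\ge0$,

$$\|e^{tM}P\|\le C_\xi e^{(b+\xi)t},\quad\|e^{-tM}P\|\le C_\xi e^{-(a-\xi)t},\quad\|e^{tM}(I-P)\|\le Ce^{a_0t}.\tag{C1}$$

If $a=b$, part (a) holds with $K=0$. In Steps 1 and 2 we assume $a<b$, so that $n\to\infty$.

### 1. Finite-time rates have no gaps

For part (a), it suffices to show that every subsequence has a further subsequence along which one constant $C$ works. We may therefore assume that $M'=M|_E$, written in an orthonormal basis, converges in $*$-moments. The limit $\mathsf m$ belongs to a von Neumann algebra with a faithful normal tracial state $\varphi$, and $\|\mathsf m\|\le L$. We may also assume that the eigenvalue distribution of $M'$ converges to a measure $\mu_1$. The real part of $\mu_1$ has law $\nu$.

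We use two published results.

- The Brown measure $\mu_2$ of $\mathsf m$ is the probability measure with logarithmic potential $p_2(z)=\inf_{\eta>0}\frac12\varphi\log(|\mathsf m-z|^2+\eta)$. It is supported in the spectrum, satisfies $\int z^kd\mu_2=\varphi(\mathsf m^k)$, and transforms by push-forward under holomorphic functional calculus [18].
- For any element $\mathsf g$ of such an algebra, the spectral law of $|\mathsf g^T|^{1/T}$ converges weakly, as $T\to\infty$ through integers, to the law of $|z|$ under the Brown measure of $\mathsf g$ [19, Theorem 2.2].

Take $\mathsf g=e^{\mathsf m}$. It follows that the empirical law of the rates $\lambda_k(T)$ of $M'$ converges, as $N\to\infty$ and then $T\to\infty$, to the law $\tilde\nu$ of $\operatorname{Re}z$ under $\mu_2$.

The measures $\mu_1$ and $\mu_2$ may differ. Nevertheless, $\tilde\nu(J)>0$ for every nonempty open interval $J\subset[a,b]$. To see this, let $p_1(z)=\int\log|z-w|\,d\mu_1(w)$. We have

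$$\frac1n\log|\det(M'-z)|\le\frac1{2n}\operatorname{tr}\log(|M'-z|^2+\eta),$$

and the left side converges to $p_1$ in $L^1_{\rm loc}$. Hence $p_1\le p_2$ almost everywhere. Equality holds for $|z|>L$, because the two measures have the same holomorphic moments.

Suppose $\tilde\nu(J)=0$. On the strip $\operatorname{Re}z\in J$, the function $p_1-p_2$ is then subharmonic and nonpositive, and it vanishes where $|z|>L$. By the maximum principle it vanishes on the whole strip. This gives $\nu(J)=0$, contradicting (H2).

Partition $[a,b]$ into finitely many intervals of length at most $\epsilon/5$. Let $2\kappa>0$ be the least $\tilde\nu$-mass of their interiors. For every sufficiently large integer $T$, and then all large $N$, each interior contains at least $\kappa n$ of the rates $\lambda_k(T)$. By Eq. (C1), all the rates also lie in $[a-\epsilon/5,b+\epsilon/5]$. Two rates differing by more than $\epsilon$ therefore enclose one of these interiors. Thus

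$$\lambda_k(T)-\lambda_{k'}(T)\le\epsilon\qquad\text{whenever }0\le k'-k\le\kappa n.\tag{C2}$$

The number $\kappa$ does not depend on $T$.

### 2. The upper bound

Fix an odd integer $m\ge\max(3/\kappa,10L/\delta)$. Then fix $T\ge T_0(L,\epsilon,m)$ for which Eq. (C2) holds for large $N$. Since $m$ is odd, we can write $n=md+r$ with $r$ even and $0\le r<2m$.

The number of eigenvalues of $M'$ with real part below $\bar\lambda$ tends to infinity. Since $r$ is even, we can select $r$ of them, counted with multiplicity and closed under conjugation. An ordered real Schur form gives an invariant subspace $E_0\subset E$ of dimension $md$ such that the selected eigenvalues are those of $E/E_0$.

By interlacing of singular values, the $k$th rate of $M|_{E_0}$ lies between $\lambda_{k+r}(T)$ and $\lambda_k(T)$. For large $N$ we have $2d+r\le\kappa n$, so Eq. (C2) implies (B1) for $M|_{E_0}$. The normalized trace of this restriction tends to $\bar\lambda$. Apply Proposition 4 on $E_0$, and extend $K$ by zero on $E_0^\perp$.

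The resulting system is block upper triangular for $E_0\subset E\subset\mathbb R^N$, with off-diagonal blocks bounded by $L$. Over a time $t$, its three diagonal propagators are bounded by

$$Ce^{(\bar\lambda+2\delta/3)t},\qquad C(1+t)^{2m}e^{\bar\lambda t},\qquad Ce^{a_0t}.$$

These bounds come from Proposition 4, from the Schur form in dimension $r<2m$, and from Eq. (C1), respectively. All the constants are independent of $N$. Two applications of Duhamel's formula give Eq. (3).

### 3. The lower bound

This is a standard cone argument [10], with the constants tracked. Fix $u\in(a_0,a)$ and define

$$|v|_*^2=\int_0^\infty|e^{-t(M-u)}Pv|^2dt+\int_0^\infty|e^{t(M-u)}(I-P)v|^2dt.$$

By Eq. (C1) and $\|M\|\le L$, this norm is equivalent to $|\cdot|$ uniformly in $N$. The components $v_1=Pv$ and $v_2=(I-P)v$ are orthogonal for it, and

$$2\langle v_1,(M-u)v_1\rangle_*=|v_1|^2,\qquad2\langle v_2,(M-u)v_2\rangle_*=-|v_2|^2.$$

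In this norm $B$ has amplitude at most $C\epsilon$. At a nonzero point with $|v_1|_*=|v_2|_*$, solutions satisfy

$$\frac d{dt}\big(|v_1|_*^2-|v_2|_*^2\big)\ge|v_1|^2+|v_2|^2-2C\epsilon|v|_*^2.$$

This is positive for $\epsilon$ below a constant independent of $N$. Hence $U_B(t,0)E$ remains the graph of a map $X(t):E\to\ker P$ with $\|X\|_*\le1$.

The map $Z=PU_B(t,0)|_E$ solves $\dot Z=[M|_E+PB(I+X)]Z$. Liouville's formula gives

$$\|Z(t)\|_*\ge|\det Z(t)|^{1/n}\ge\exp\Big[\Big(\frac{\operatorname{tr}M|_E}{n}-2C\epsilon\Big)t\Big].$$

The normalized trace tends to $\bar\lambda$, which proves part (b). ∎

## Appendix D: Lower bound on the amplification

Put $\chi=R\sqrt{1-\gamma^2}$. We first prove a weighted estimate of Carleman type, in the tradition of Ref. [20].

**Lemma 6.** *Consider the Gaussian model (5). Fix $q>0$ and $0<s<s_0:=\sqrt{q+\chi^2}-\chi$. Almost surely, for all large $N$, every real $\beta$ and every compactly supported Lipschitz $f:\mathbb R\to\mathbb R^N$ satisfy*

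$$\big\|\dot f+(\beta-qt/2)f-Mf\big\|_{L^2}\ge s\|f\|_{L^2}.$$

*Proof.* A translation in time reduces the operator to $D-RA$, where $D=\partial_t-qt/2$. We have $D^*D-DD^*=q$. In a suitably scaled and signed Hermite basis, $De_k=\sqrt{q(k+1)}\,e_{k+1}$.

*The limiting operator.* Let $l_1,l_2$ be the creation operators on the full Fock space over $\mathbb C^2$. They are isometries with orthogonal ranges. Set

$$\mathsf h=R(l_1+\gamma l_1^*),\qquad\mathsf a=\mathsf h+\chi l_2^*.$$

The real and imaginary parts of $\mathsf a/R$ have the form $l(w)+l(w)^*$ for two orthogonal vectors $w$ of squared norms $(1\pm\gamma)/2$. They are therefore free semicircular elements with these variances [21].

Schultz's theorem [22] concerns independent normalized Gaussian matrices that are real symmetric or imaginary antisymmetric. It states that, almost surely, the norm of every polynomial in them converges to its norm in free semicircular elements. This extends to matrix coefficients, since injective $*$-homomorphisms of $C^*$-algebras are completely isometric. Thus the norms of matrix-valued polynomials in $RA$ and $RA^T$ converge to their norms in $\mathsf a$ and $\mathsf a^*$.

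A direct computation gives

$$\mathsf h^*\mathsf h-\mathsf h\mathsf h^*=\chi^2(1-l_1l_1^*)\ge\chi^2l_2l_2^*.$$

Let $f$ be a Fock-space-valued function of norm one with finitely many Hermite components. Put $y=\chi\|l_2^*f\|\le\chi$. Since $D$ and $\mathsf h$ act on different tensor factors,

$$\|(D-\mathsf h)f\|^2\ge\|(D-\mathsf h)^*f\|^2+q+y^2\ge q+y^2.$$

It follows that

$$\|(D-\mathsf a)f\|\ge\sqrt{q+y^2}-y\ge s_0.\tag{D1}$$

*Return to finite $N$.* Fix $s'\in(s,s_0)$ and an integer $k_0$. Restricted to Hermite indices at most $2k_0$, the operator $D-RA$ is a matrix-valued polynomial $\mathcal X$. Apply norm convergence to $cI-\mathcal X^*\mathcal X$, with $c$ large. By Eq. (D1), the least singular value of $\mathcal X$ is eventually at least $s'$.

Suppose now that $f=\sum_kf_ke_k$ has norm one and $\|(D-RA)f\|<s$. Eventually $\|A\|\le5$. With $C_1=s+5R$ we then have

$$\sum_kq(k+1)|f_k|^2=\|Df\|^2\le C_1^2.$$

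So some $k\in(k_0,2k_0]$ has $q(k+1)|f_k|^2\le C_1^2/k_0$. Let $\tilde f$ be the truncation of $f$ to indices at most $k$. Then $(D-RA)\tilde f$ is the same truncation of $(D-RA)f$, plus the term $\sqrt{q(k+1)}f_ke_{k+1}$. Therefore

$$s'\sqrt{1-\frac{C_1^2}{qk_0}}\le s'\|\tilde f\|\le\|(D-RA)\tilde f\|\le s+\frac{C_1}{\sqrt{k_0}}.$$

This is a contradiction if $k_0$ was chosen large enough, a choice that does not depend on $N$ or $f$. ∎

**Proof of Theorem 3(a).** Fix a small $\xi\in(0,\alpha)$, and set

$$\beta=\alpha-\xi,\qquad q=(1+\xi)^2(\epsilon^2+2\epsilon\chi),\qquad s=(1+\xi/2)\epsilon.$$

Then $s<(1+\xi)\epsilon\le s_0$, so Lemma 6 applies. The weight $\psi(t)=\beta t-qt^2/4$ attains its maximum $\beta^2/q$ at $t_1=2\beta/q$.

For a unit vector $x_0$, let $w(t)=e^{-\psi(t)}U_B(t,0)x_0$. It satisfies $\dot w+\dot\psi w-Mw=Bw$. In particular, $|\dot w|\le C|w|$ on $[0,t_1]$, where $C$ depends only on $R$ and $\gamma$ when $\epsilon\le1$.

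Let $f$ be $w$ times the piecewise linear cutoff that vanishes outside $[0,t_1]$ and equals one on $[1,t_1-1]$. Lemma 6 gives

$$s\|f\|_{L^2}\le\epsilon\|f\|_{L^2}+C(1+|w(t_1)|).$$

For $1\le t_0\le t_1-2$ we also have $|w(t_0)|\le C\|f\|_{L^2}$. Maximizing over $x_0$ yields

$$e^{-\psi(t_0)}\|U_B(t_0,0)\|\le\frac C{\xi\epsilon}\Big(1+e^{-\beta^2/q}\|U_B(t_1,0)\|\Big).\tag{D2}$$

Choose $t_0=(3/\xi)\log(1/\epsilon)$, which is admissible for small $\epsilon$, and put $\zeta=\xi/20$. The elliptic law and Eq. (C1) give, for large $N$ and all $t\ge0$,

$$e^{(\alpha-\zeta)t}\le\|e^{tM}\|\le C_\zeta e^{(\alpha+\zeta)t},$$

with $C_\zeta$ deterministic. By Duhamel's formula and Gronwall's inequality,

$$\|U_B(t_0,0)-e^{t_0M}\|\le C_\zeta e^{(\alpha+\zeta)t_0}\big(e^{C_\zeta\epsilon t_0}-1\big).$$

The ratio of this error to $e^{(\alpha-\zeta)t_0}$ is $O(\epsilon^{7/10}\log(1/\epsilon))$. For small $\epsilon$, the left side of Eq. (D2) is therefore at least

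$$\tfrac12e^{(\xi-\zeta)t_0}\ge\tfrac12\epsilon^{-2}\ge\frac{2C}{\xi\epsilon}.$$

It follows that $\|U_B(t_1,0)\|\ge e^{\beta^2/q}$. Choosing $\xi$ small in terms of $\delta$ and $\alpha$ proves Eq. (6). ∎

## Appendix E: Case of symmetric interactions

We prove Theorem 3(b). Here $\gamma=1$ and $\alpha=2R-1$. Put $\eta=\epsilon/3$.

The eigenvalue distribution of $RA$ converges to the semicircle law on $[-2R,2R]$, and there are no outliers. Hence the ordered eigenvalues converge uniformly to the quantiles of that law. Let $p_j$ be the mass it gives to $[(j-\frac12)\eta,(j+\frac12)\eta]$. Set

$$n_j=\lfloor Np_j\rfloor\quad(j\ne0),\qquad n_0=N-\sum_{j\ne0}n_j.$$

These multiplicities are symmetric in $j$ and nonincreasing in $|j|$. For large $N$, a constant perturbation of norm at most $\eta$ moves the eigenvalues of $RA$ to the values $j\eta$ with multiplicities $n_j$. The result is an orthogonal direct sum of *ladders* $\operatorname{diag}(j\eta:|j|\le J)$, of various lengths, each with $J\eta\le2R+\eta$.

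Divide time into rounds of duration $\pi/(2\eta)$. In each ladder, pair the levels $(j,j+1)$ with $j$ even in even rounds and $j$ odd in odd rounds. On each pair, shift both levels to their midpoint and add a rotation of angular speed $\eta$. The total modulation is periodic, with amplitude at most $\eta+\eta/2+\eta\le\epsilon$.

In one round the two basis vectors of a pair are exchanged, up to sign. Apart from the common damping $-1$, both grow at the midpoint rate. An unpaired end vector stays in place. Each basis vector therefore runs cyclically through the rates

$$\eta\,\big(-J+\tfrac12,\ \dots,\ J-\tfrac12,\ J,\ J-\tfrac12,\ \dots,\ -J+\tfrac12,\ -J\big).$$

These rates sum to zero, and the cycle lengths are bounded independently of $N$. Hence $\|U_B(t,s)\|\le Ce^{-(t-s)}$.

Between ends of rounds, the propagator has one nonzero entry in each row and column, so its norm is its largest entry in modulus. Complete cycles only reduce these entries. The logarithm of the norm is thus at most the duration of a round times the sum of $(\text{rate}-1)_+$ over one cycle. That sum is at most $\alpha^2/\eta+O(1)$, and incomplete rounds add $O(1/\eta)$ to the logarithm. For small $\epsilon$ we conclude that

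$$\log\mathcal A(B)\le\frac{\pi\alpha^2}{2\eta^2}+O(1/\eta)=\frac{9\pi}{2}\,\frac{\alpha^2}{\epsilon^2}+O(1/\epsilon)\le\frac{15\,\alpha^2}{\epsilon^2}.\qquad∎$$
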